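# A Short Proof of Finite Termination for the Partial Spectral Projected Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andretta, Birgin and Martínez proved that their active-set method with partial spectral projected gradient steps meets its stopping test, for any positive tolerance, after finitely many iterations. Their theorem concerns a continuously differentiable function on a nonempty bounded polyhedron, with an assumption on the solver used inside faces. A short, self-contained proof is given here under the same hypotheses. It shows directly that every projected iteration lowers the objective by a fixed amount, and it needs no limit points, auxiliary algorithm or earlier convergence theorem. An explicit bound on the number of projected iterations follows.

**Key words:** Linear constraints, spectral projected gradients, active-set methods, finite termination.

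## 1 Introduction

The steplength of Barzilai and Borwein [2] was carried over to convex feasible sets by Birgin, Martínez and Raydan [5, 6], whose algorithm is known as the Spectral Projected Gradient (SPG) method. SPG steps also serve to leave faces in active-set methods for bound constraints [3, 4]. Projecting onto a general polyhedron is costly, so Andretta, Birgin and Martínez [1] proposed to project using only the nearly active constraints and then to shorten the step until it is feasible. They call this a Partial SPG (PSPG) iteration. Nearly active constraints have a long history in feasible direction methods [13, 14].

The main theorem of [1], Theorem 4.2, says that the resulting method is well defined and terminates when the feasible set is bounded and the solver used inside faces satisfies Assumption A1 below. The proof given there is the only one known to us. It extracts two nested subsequences, to fix a face and a projection set, and uses the boundedness of the directions to keep the first trial steplength away from zero. It then reinterprets the subsequence as a run of an auxiliary SPG algorithm, invokes the convergence theory of [6], and returns from stationary limit points to the stopping test. The analysis of the line search is contained in the cited theory.

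The present proof replaces all of this by two observations:

1. While the stopping test fails, the PSPG direction has length at least $\eta$, and $f$ decreases along it with slope at least $\eta$, for a fixed $\eta>0$.
2. There is a fixed $r>0$ such that every move of Euclidean length at most $r$ in that direction is feasible and passes the Armijo test.

Each PSPG iteration therefore moves a distance of at least $r/10$ and gains a fixed amount. What makes the argument short is that steps are measured by their length $t\|d\|$ instead of the multiplier $t$. One radius then handles both the omitted constraints and the variation of the gradient. No upper bound on $d$ is needed, and the projection set may change freely between iterations.

The closest earlier argument is that of Hager and Zhang [10, Theorem 3.2], who also obtain a fixed decrease per projected step in an active-set method. They assume a Lipschitz gradient and bounded directions, project onto the whole polyhedron, and quote three projection properties and a steplength lemma. Decrease estimates under a Lipschitz condition also underlie the complexity bounds in [11]. Without that condition, a common route goes through convergent subsequences and bounded directions; see [7, Proposition 2.1].

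The individual ingredients used below are classical. The comparison of two projected steps is a weak form of the monotonicity properties in Gafni and Bertsekas [9] and Calamai and Moré [8]; see also [11, Lemma 2.1]. Controlling an Armijo search by uniform continuity along normalized directions is a technique found in Ortega and Rheinboldt [12, Chapter 14]. The use of the slack of the omitted constraints, and the treatment of the iterations inside faces, follow [1]. The contribution of this note is to arrange these ingredients into a direct proof. The only facts taken for granted are the mean value theorem, the elementary properties of continuous functions on compact sets, and inequality (2) below.

Section 2 fixes the problem and Section 3 recalls the method. Section 4 contains the proof, and Section 5 closes with some comments.

**Notation**

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $[v,w]$ for the segment joining $v$ and $w$, and $\bar B$ for the closure of $B$. For a nonempty closed convex set $B$, $P_B$ is the Euclidean projection onto $B$.

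## 2 Statement of the problem

Given a continuously differentiable $f:\mathbb R^n\to\mathbb R$ and affine functions $C_i(x)=(a^i)^Tx-b_i$, consider

$$\text{Minimize } f(x) \text{ subject to } x\in\Omega=\{x\in\mathbb R^n \mid C_i(x)\le 0,\ i=1,\dots,p\}. \tag{1}$$

For $I\subset\{1,\dots,p\}$, the face $F_I$ consists of the points of $\Omega$ whose set of active constraints is exactly $I$. For $z\in F_I$, let $g_S(z)$ be the projection of $-\nabla f(z)$ onto the linear subspace parallel to the affine hull of $F_I$.

For $z\in\Omega$, $\delta\in[0,\infty]^p$ and $\sigma>0$, put

$$\Omega(z,\delta)=\{x\in\mathbb R^n\mid C_i(x)\le 0 \text{ for every } i \text{ with } C_i(z)\ge-\delta_i\},$$

$$g_P(z,\delta,\sigma)=P_{\Omega(z,\delta)}\big(z-\sigma\nabla f(z)\big)-z,\qquad g_P(z,\delta)=g_P(z,\delta,1).$$

The set $\Omega(z,\delta)$ is closed and convex and contains $\Omega$.

The only property of projections that we need is their defining inequality: if $B$ is nonempty, closed and convex, then

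$$\big(P_B(v)-v\big)^T\big(w-P_B(v)\big)\ge 0\quad\text{for all } v\in\mathbb R^n,\ w\in B. \tag{2}$$

## 3 Main Algorithm

The following is the method of [1], with its branching steps merged. The iterates are the same.

**Algorithm 3.1. (Main Algorithm)**
The data are $x^0\in\mathbb R^n$, $0<\sigma_{\min}<\sigma_{\max}<\infty$, $\alpha\in(0,1/2]$, $\delta_{\min}>0$ and $\varepsilon>0$.

**Step 1.** If $\Omega$ is empty, report this and stop. Otherwise put $x^1=P_\Omega(x^0)$, $k=1$ and $k_1=0$.

**Step 2.** Go to Step 3 if $k_1<20$ and $\|g_S(x^k)\|_\infty>\varepsilon$, and to Step 4 otherwise.

**Step 3.** *Internal iteration.* Obtain $x^{k+1}$ from the Internal Algorithm. Add one to $k_1$ if the active set has been strictly enlarged, and reset $k_1$ to zero if not. Increase $k$ by one and return to Step 2.

**Step 4.** *Stopping test and PSPG iteration.* Pick any $\delta^k$ whose components are all at least $\delta_{\min}$. Stop if $\|g_P(x^k,\delta^k)\|_\infty\le\varepsilon$. Otherwise obtain $x^{k+1}$ from Algorithm 3.2, reset $k_1$ to zero, increase $k$ by one and return to Step 2.

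**Algorithm 3.2. (PSPG Iteration)**

**Step 1.** Let $s=x^k-x^{k-1}$ and $y=\nabla f(x^k)-\nabla f(x^{k-1})$. If $s^Ty>0$, let $\sigma_k$ be the point of $[\sigma_{\min},\sigma_{\max}]$ nearest to $\|s\|^2/s^Ty$. Otherwise let $\sigma_k=1$.

**Step 2.** Put $d^k=g_P(x^k,\delta^k,\sigma_k)$. The first trial value of $t$ is

$$t_{\rm break}=\max\{t\in[0,1]\mid [x^k,x^k+td^k]\subset\Omega\}.$$

**Step 3.** As long as the Armijo inequality

$$f(x^k+td^k)\le f(x^k)+\alpha t\,\nabla f(x^k)^Td^k \tag{3}$$

fails, replace $t$ by any number in $[0.1t,0.9t]$. Call the accepted value $t_k$ and return $x^{k+1}=x^k+t_kd^k$.

As in [1], the Internal Algorithm is any procedure with the following two properties.

**Assumption A1**

(a) From $x^k\in F_I$ it produces a point $x^{k+1}\in\bar F_I$ with $f(x^{k+1})\le f(x^k)$.

(b) If it produces all of $x^{k+1},x^{k+2},\dots$ and these points lie in a single face $F_I$, then $\|g_S\|_\infty\le\varepsilon$ at one of them.

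## 4 Convergence

Let $\Omega$ be nonempty and bounded, hence compact. Put

$$M=\max\{1,\sigma_{\max},1/\sigma_{\min}\},\qquad \eta=\frac{\varepsilon}{1+M},$$

so that $1/M\le\sigma_k\le M$ always. Since $\nabla f$ is uniformly continuous on $\Omega$, we can fix $r\in(0,\eta]$ such that

$$r\|a^i\|\le\delta_{\min}\quad\text{for } i=1,\dots,p, \tag{4}$$

$$\|\nabla f(v)-\nabla f(w)\|\le(1-\alpha)\eta\quad\text{for all } v,w\in\Omega \text{ with } \|v-w\|\le r. \tag{5}$$

We first analyze a single PSPG iteration.

**Theorem 4.1.** *Let $\Omega$, $\eta$ and $r$ be as above. Suppose that $x^k\in\Omega$, that $\delta_i^k\ge\delta_{\min}$ for all $i$, and that $\|g_P(x^k,\delta^k)\|_\infty>\varepsilon$. Then Algorithm 3.2 returns, after finitely many trials, a point $x^{k+1}\in\Omega$ with*

$$f(x^{k+1})\le f(x^k)-\frac{\alpha\eta r}{10}.$$

*Proof.* Write $x=x^k$, $g=\nabla f(x)$, $\sigma=\sigma_k$, $d=d^k$ and $e=g_P(x,\delta^k)$. Then $\|e\|\ge\|e\|_\infty>\varepsilon$.

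*The direction is long and steep.* By (2), whenever $x+u\in\Omega(x,\delta^k)$,

$$(g+d/\sigma)^T(u-d)\ge0\qquad\text{and}\qquad (g+e)^T(u-e)\ge 0. \tag{6}$$

Take $u=e$ in the first inequality and $u=d$ in the second, and add. The gradient cancels, leaving

$$\|e\|^2+\|d\|^2/\sigma\le(1+1/\sigma)\,d^Te.$$

By the Cauchy–Schwarz inequality, $\varepsilon<\|e\|\le\|d\|+\|d\|/\sigma$. The last two terms differ by a factor of at most $M$, so each exceeds $\eta$. The first inequality in (6), with $u=0$, now gives

$$g^Td\le-\|d\|^2/\sigma\le-\eta\|d\|. \tag{7}$$

*Moves of length at most $r$ are acceptable.* Put $\tau=r/\|d\|$. Since $r\le\eta<\|d\|$, we have $\tau<1$. Let $0\le t\le\tau$. A constraint kept in $\Omega(x,\delta^k)$ holds at $x$ and at $x+d$, hence at $x+td$. An omitted constraint satisfies, by (4),

$$C_i(x+td)<-\delta_{\min}+r\|a^i\|\le0.$$

Thus $[x,x+\tau d]\subset\Omega$, and so $t_{\rm break}\ge\tau$. Moreover, the mean value theorem provides $\xi\in[x,x+td]$ for which, by (5) and (7),

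$$f(x+td)-f(x)=t\,\nabla f(\xi)^Td\le t\,g^Td+(1-\alpha)\,t\,\eta\|d\|\le\alpha t\,g^Td.$$

Hence (3) holds for every $t\in[0,\tau]$.

*Backtracking.* The search starts at a value at least $\tau$, and only values above $\tau$ can be rejected. Each rejection multiplies $t$ by a factor in $[0.1,0.9]$. The search therefore ends, with $\tau/10\le t_k\le t_{\rm break}$. So $x^{k+1}\in\Omega$ and, by (3) and (7),

$$f(x)-f(x^{k+1})\ge\alpha\eta\,t_k\|d\|\ge\frac{\alpha\eta r}{10}. \qquad\square$$

The main theorem of [1] follows. If $\Omega$ is empty the method stops at Step 1, so only the nonempty case needs a proof.

**Theorem 4.2.** *Let $f$ be continuously differentiable, let $\Omega$ be nonempty and bounded, and let Assumption A1 hold. Then, for Algorithm 3.1 applied to (1):*

1. *Every iterate at which the method does not stop has a well-defined successor.*
2. *The method stops after finitely many iterations, at a point $x^k\in\Omega$ with $\|g_P(x^k,\delta^k)\|_\infty\le\varepsilon$.*

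*Proof.* The point $x^1=P_\Omega(x^0)$ exists. By induction, A1(a) and Theorem 4.1 show that each later iterate is well defined, lies in $\Omega$, and has a value of $f$ no larger than its predecessor. This proves the first claim.

Each PSPG iteration lowers $f$ by at least $\alpha\eta r/10$, and $f$ is bounded below on $\Omega$. So there are only finitely many PSPG iterations.

If the method never stopped, all iterations from some index on would be internal. By A1(a), these keep active constraints active, because $C_i$ vanishes on $\bar F_I$ for $i\in I$. The active set can grow at most $p$ times, so the iterates would eventually stay in one face. By A1(b), one of them would have $\|g_S\|_\infty\le\varepsilon$. Step 2 would then lead to Step 4, which either stops or performs a PSPG iteration, a contradiction.

Hence the method stops. Since $\Omega$ is nonempty, it can do so only through the test in Step 4. $\square$

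The same proof gives a little more.

**Corollary 4.1.** *Let Assumption A1 hold and let $\Omega$ be nonempty, but possibly unbounded. Suppose that $f\ge f_{\rm low}$ on $\Omega$ and that $\nabla f$ is uniformly continuous on $\Omega$. Then both conclusions of Theorem 4.2 hold, and the number $N$ of PSPG iterations satisfies*

$$N\le\frac{10\,\big(f(x^1)-f_{\rm low}\big)}{\alpha\eta r}$$

*for any $r\in(0,\eta]$ satisfying (4) and (5). If $\nabla f$ is Lipschitz continuous on $\Omega$ with constant $L$, this holds with*

$$\frac1r=\max\left\{\frac1\eta,\ \frac{L}{(1-\alpha)\eta},\ \frac{\max_i\|a^i\|}{\delta_{\min}}\right\}.$$

*Proof.* Boundedness of $\Omega$ was used only to choose $r$ and to bound $f$ from below. Summing the decreases in Theorem 4.1 gives the bound on $N$. In the Lipschitz case, the displayed $r$ lies in $(0,\eta]$ and satisfies (4) and (5). $\square$

## 5 Final Remarks

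The spectral formula enters the proof only through the bounds $1/M\le\sigma_k\le M$, and the counter $k_1$ plays no part. Theorem 4.2 therefore remains true for any other safeguarded choice of $\sigma_k$ and for any rule that requests additional PSPG iterations.

For a Lipschitz gradient, with the other data fixed, Corollary 4.1 allows $O(\varepsilon^{-2}+\varepsilon^{-1}\delta_{\min}^{-1})$ PSPG iterations. The order $\varepsilon^{-2}$, known for methods that project onto the whole feasible set [11], is thus retained even when $\delta_{\min}$ is as small as $\varepsilon$. This count does not include the internal iterations. Assumption A1 carries no rate, so bounding their number would require more information about the Internal Algorithm.
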